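# Minimax Error Bounds for Approximate Value Iteration with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the sampling distributions $\rho_n$ can change the performance of Approximate Value Iteration on finite discounted MDPs. Each iteration makes one call to a learner, whose error is arbitrary but at most $\varepsilon$ in $\rho_n$-weighted $L_p$-norm. Let $H=1/(1-\gamma)$. For MDPs with local transitions in dimension $d$, the worst-case $L_p$ loss of the greedy policies is of order $H^{2+d/p}\varepsilon$ for the best distributions fixed in advance. For the best distributions chosen from past errors, it is of order $H^{1+\max\{1,(d+1)/p\}}\varepsilon$ if $p\ne d+1$. At $p=d+1$ it is $H^2\varepsilon$ times a factor between two positive powers of $\log H$. An explicit rule attains the upper bounds. Bounds that match up to logarithms also hold for every regular concentrability profile of polynomial growth.

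## 1 Introduction

Consider a *Markov Decision Problem* (MDP) with finite state space $X$, finite action sets and discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. At stage $n$, **Approximate Value Iteration** (AVI) picks a distribution $\rho_n$ on $X$ and fits the Bellman backup $\mathcal TV_n$ under that distribution:

$$V_{n+1}=\mathcal TV_n-\varepsilon_n,\qquad \|\varepsilon_n\|_{p,\rho_n}\le\varepsilon. \tag{1}$$

Munos (2004) bounded the loss of the resulting policies, measured under a distribution $\mu$, for all samplers of the form $\rho_n=(1-\lambda)\mu+\lambda\nu_n$. The component $\nu_n$ is free, and he suggested obtaining it by running the current greedy policy with restarts. His bound makes no use of $\nu_n$, however, and only deteriorates as $\lambda$ grows.

We determine what this freedom is worth in the worst case. Distributions fixed in advance gain only a constant factor, even if they are tailored to the MDP. The restart distribution really does lose a factor of order $(1-\lambda)^{-1/p}$. But a $\nu_n$ built from past errors can gain a power of $H$. For the local MDPs of that paper we find the optimal power for every $p$ and $d$. When $p>d+1$, the dimension disappears from the exponent.

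We write $P^\pi$ for the transition matrix of a policy $\pi$, $V^\pi$ for its value, $V^*$ for the optimal value, and $\pi_n$ for a policy greedy w.r.t. $V_n$. Distributions are row vectors. For $1\le p<\infty$, $\|u\|_{p,\mu}=(\mu|u|^p)^{1/p}$. Products and powers of functions are componentwise, and $\asymp$ means equality up to constant factors.

We first recall the known bounds. We then define the sampling rules, establish componentwise bounds, and derive the minimax results, Theorems 2 and 3. The proofs are in the Appendix.

## 2 Known results

Fix a distribution $\mu$ of full support. The following condition is from Munos (2004).

**Hypothesis 1** *For every $m\ge1$ and every sequence of $m$ policies, $\mu P^{\pi_1}\cdots P^{\pi_m}\le h(m)\mu$.*

We call $h$ the *profile*. An MDP is **$(d,\kappa)$-local** if:

- $\mu$ is uniform;
- each state has a position in $\mathbb Z^d$, and at most $\kappa$ states share a position;
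- a transition changes each coordinate by at most 1.

Hypothesis 1 then holds with $h(m)=3^d\kappa m^d$. The MDPs embedded in $\mathbb R^d$ in Lemma 3 of Munos (2004) are local, as one sees by cutting $\mathbb R^d$ into cubes.

On local MDPs, Theorem 2 of that paper gives a loss $O(H^{2+2d/p}\varepsilon)$ for $p=1,2$ and fixed $\lambda$. The bound of Munos (2007) gives $O(H^{2+d/p}\varepsilon)$. We use the following form of it, reproved in the Appendix: if $\rho_n\ge(1-\lambda)\mu$ for all $n$, then

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\mu}\le\frac{2U\varepsilon}{(1-\lambda)^{1/p}},\qquad U\stackrel{\rm def}{=}\sum_{m\ge1}m\gamma^mh(m)^{1/p}. \tag{2}$$

Farahmand et al. (2010) refine the density ratios in such bounds. All these analyses bound the effect of each $\varepsilon_n$ separately.

The factor $H^2$ is tight in $L_\infty$-norm (Scherrer & Lesner, 2012). It is also tight for fitted Q-iteration on a fixed data set with constant concentrability (Xi & Xie, 2026). A factor $H$ can be saved by returning a non-stationary policy (Scherrer & Lesner, 2012) or by changing the algorithm (Xie & Jiang, 2020). Here we keep both the iteration (1) and its greedy output.

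Sampling according to past errors is an old idea, found in prioritized sweeping (Moore & Atkeson, 1993) and prioritized replay (Schaul et al., 2016). Kumar et al. (2020) show that on-policy sampling can converge slowly. They and Liu et al. (2021) derive weights from an objective for the next iterate. We know of no earlier minimax analysis of the choice of $\rho_n$ in (1).

## 3 Sampling rules

A **sampling rule** chooses $\rho_n$ as a function of the MDP, of $\varepsilon$, and of $V_0,\pi_0,\dots,V_n,\pi_n$. It may therefore use $V^*$. Three kinds of rule will be compared.

- A rule is **oblivious** if the whole sequence $(\rho_n)$ is fixed before the run.
- A rule is **$B$-bounded**, for $1\le B\le\infty$, if $\rho_n\le B\mu$ always. For $B=\infty$ this is no restriction.
- The **restart rule** of Munos (2004) is $\rho_n=(1-\lambda)\mu(I-\lambda P^{\pi_n})^{-1}$, with $0\le\lambda<1$.

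The **amplification** of a rule on an MDP is the supremum of

$$\varepsilon^{-1}\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\mu}$$

over all $V_0$, all errors satisfying (1), and all greedy policies.

For a class of MDPs, let $\mathcal R^{\rm obl}$ be the supremum over the class of the infimum of the amplification over oblivious rules. Define $\mathcal R^{\rm ad}_B$ in the same way with $B$-bounded rules. Let $\mathcal R^{\rm rest}_\lambda$ be the supremum of the amplification of the restart rule. Note that the rule is chosen after the MDP.

Condition (1) can hold for all rules at once. This happens when the learner minimizes the weighted norm over a class that contains $V_0$ and a uniform $\varepsilon$-approximation of the backup of each of its members. The minimizer itself need not be uniformly accurate.

We now define our rule. Let $K_m$ be matrices such that

$$K_m\ge P^{\pi_1}\cdots P^{\pi_m}\ \text{ for all policy sequences},\qquad \mu K_m\le h(m)\mu. \tag{3}$$

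Under Hypothesis 1 the entrywise maximum of these products is such a matrix. Indeed, by backward induction, one policy sequence maximizes the probability of being in $y$ at time $m$ from all starting states at once.

Given $\alpha>0$, put

$$b=\Big(2\sum_{m\ge1}\gamma^{pm/4}\frac{h(m)}{m^{\alpha p}}\Big)^{1/p},\qquad \varphi(m)=b\,m^\alpha\gamma^{-m/4}.$$

When $b<\infty$ we have $\sum_m h(m)\varphi(m)^{-p}=1/2$. The **backward rule** with parameters $\alpha$ and $B$ is

$$\rho_n(x)\propto\mu(x)\min\{Z_n(x),B\},\qquad Z_n=1+\sum_{m=1}^n\varphi(m)^{-p}K_m(f_{n-m}Z_{n-m}), \tag{4}$$

where $f_k=|\varepsilon_k/\varepsilon|^p\,\mathbf 1\{Z_k\le B\}$.

An error made $m$ stages ago has by now reached the $m$-step predecessors of the state where it was made. The rule raises their weight, so that the learner cannot add a second large error to the first.

## 4 Componentwise bounds

For a sequence $u=(u_k)_{k\ge0}$ of nonnegative functions and $0<\beta<1$, define

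$$F_n^\beta[u](x)=\max\ \mathbb E\Big[\sum_{t=1}^n\beta^tu_{n-t}(x_t)\ \Big|\ x_0=x\Big],$$

where the maximum is over sequences of policies. The first lemma is a form of the componentwise bounds of Munos (2004).

**Lemma 1** *Fix $n$. Let $u_k=|\varepsilon_k|$ for $k<n$ and $u_k=0$ for $k\ge n$. Then*

$$0\le V^*-V^{\pi_n}\le2\sum_{s\ge1}F^\gamma_{n+s-1}[u]+2H\gamma^{n}\|V^*-V_0\|_\infty .$$

The next two lemmas concern the backward rule, under Hypothesis 1 and $b<\infty$. The first says that the learner cannot make $Z_n$ large on average.

**Lemma 2** *In every run satisfying (1), and for all $n$,*

$$\mu Z_n\le2,\qquad \mu/2\le\rho_n\le B\mu,\qquad \|\varepsilon_n\mathbf 1\{Z_n>B\}\|_{p,\mu}\le(2/B)^{1/p}\varepsilon .$$

In particular the rule has the form allowed by Munos (2004), with $\lambda=1/2$.

The second says that $Z_n$ controls the errors accumulated along trajectories. Let $\sigma_\alpha(T)$ equal $T$ if $\alpha<1$, $T\log(eT)$ if $\alpha=1$, and $T^\alpha$ if $\alpha>1$. Below, $C_\alpha$ denotes constants that depend only on $\alpha$.

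**Lemma 3** *Componentwise, $F_n^{\sqrt\gamma}[f^{1/p}]\le C_\alpha\,b\,\sigma_\alpha(H)\,Z_n^{1/p}$.*

## 5 Minimax results in $L_p$-norm

These lemmas give a bound that needs no geometric assumption.

**Theorem 1** *Assume Hypothesis 1 and $b<\infty$. Under the backward rule, every run of (1) satisfies*

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\mu}\le\big(C_\alpha\,b\,H\sigma_\alpha(H)+4B^{-1/p}U\big)\varepsilon .$$

Call a profile $h:[1,\infty)\to\mathbb R$ **regular** of degree $D\ge1$ if $h(m)/m$ is nondecreasing, $h(m)/m^D$ is nonincreasing, and $h(1)\ge2^{D+4}$. Our main result is that adaptive sampling replaces $h(H)$ by

$$G\stackrel{\rm def}{=}\max_{1\le m\le H}\frac{h(m)}{m^{p-1}}$$

up to logarithms, and that no rule does better.

**Theorem 2** *Let $h$ be regular of degree $D$, and consider the class of finite MDPs (with their distributions $\mu$) that satisfy Hypothesis 1. For all $H\ge2$, $0\le\lambda<1$ and $1\le B\le\infty$,*

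$$\mathcal R^{\rm obl}\asymp H^2h(H)^{1/p},\qquad \mathcal R_\lambda^{\rm rest}\asymp H^2\Big(\frac{h(H)}{1-\lambda}\Big)^{1/p}, \tag{5}$$

$$cH^2\Big(G+\frac{h(H)}B\Big)^{1/p}\le\mathcal R_B^{\rm ad}\le CH^2\Big(G\log^{p+1}(eH)+\frac{h(H)}B\Big)^{1/p}. \tag{6}$$

*The logarithm can be deleted if $h(m)/m^q$ is nondecreasing for some $q>p-1$, or nonincreasing for some $q<p-1$. The constants are positive and depend only on $p$, $D$ and, where it is used, $q$. The lower bounds hold already for deterministic MDPs.*

**Theorem 3** *Let $d\ge1$ and $\kappa\ge4$, and consider the class of finite $(d,\kappa)$-local MDPs. With constants that depend only on $p,d,\kappa$,*

$$\mathcal R^{\rm obl}\asymp H^{2+d/p},\qquad\mathcal R_\lambda^{\rm rest}\asymp(1-\lambda)^{-1/p}H^{2+d/p}.$$

*If $p\ne d+1$, then for all $1\le B\le\infty$,*

$$\mathcal R_B^{\rm ad}\asymp H^2\max\big\{1,\ H^{d+1-p},\ H^d/B\big\}^{1/p}. \tag{7}$$

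*If $p=d+1$, then*

$$cH^2(\log H)^{d/(2d+2)}\le\mathcal R_\infty^{\rm ad}\le CH^2(\log H)^{1+1/p}. \tag{8}$$

For $p=1$, adaptivity gains only a constant. For $p>d+1$, it recovers the order $H^2$ of the $L_\infty$ theory. For $p\ne d+1$, density ratios of order $H^{\min\{d,p-1\}}$ are necessary and sufficient for the optimal order. This size does not depend on the number of states.

### 5.1 Why can no rule do better?

The lower bounds come from a reduction to last passage percolation. Let $\bar H=\lceil H\rceil$. Let $\Gamma$ be a finite directed graph with a loop at each vertex and diameter at most $\bar H$. Let $v(m)$ be the largest number of vertices that can reach a given vertex within $m$ steps. The *cube* of side $t$ is the graph on $\{0,\dots,t\}^d$ whose edges change each coordinate by at most 1.

A *field* is a sequence $\xi=(\xi_0,\dots,\xi_{\bar H-1})$ of nonnegative functions on $\Gamma$. Its *passage value* is

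$$\Lambda(\xi)=\max\Big\{\sum_s\xi_s(z_s):\ z_{s+1}\to z_s\text{ is an edge for all }s\Big\}.$$

We say that a random field with finitely many values *achieves* $\Lambda_0>0$ if

$$\mathbb E\,\xi_s(z)^p\le1/2\ \text{ for all }s,z,\qquad\Pr\{\Lambda(\xi)\ge\Lambda_0\}\ge1/8.$$

**Lemma 4** *Let $c_0=2^{-14}$. Each statement below holds on some deterministic MDP with uniform $\mu$ and profile $4v$. This MDP is $(d,4)$-local when $\Gamma$ is a cube.*

1. *If a random field achieves $\Lambda_0$, every oblivious rule has amplification at least $c_0H\Lambda_0$.*
2. *If moreover $\xi_0,\dots,\xi_{\bar H-1}$ are independent, the same holds for every rule.*
3. *For $B<\infty$, every $B$-bounded rule has amplification at least $c_0H^2(|\Gamma|/B)^{1/p}$.*
4. *The restart rule has amplification at least $c_0H^2(|\Gamma|/(1-\lambda))^{1/p}$.*

Against an oblivious rule, the learner can err at the same random place at every stage. An adaptive rule can prevent this, but it cannot anticipate errors drawn afresh at each stage. The next lemma supplies the graphs.

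**Lemma 5** *Let $h$ be regular of degree $D$ and let $t\ge1$ be an integer. There is a graph $\Gamma_t$ with a loop at each vertex, diameter at most $t$, $4v\le h$, and $|\Gamma_t|\ge2^{-2D-5}h(t)$.*

The threshold $d+1$ is the known moment threshold for linear growth of passage values with i.i.d. weights in $d+1$ dimensions (Cox et al., 1993; Martin, 2002). Hambly and Martin (2007) treat heavier tails in the plane. Ganguly et al. (2024) showed that the critical moment does not ensure linear growth, and our lower bound in (8) adapts their multi-scale idea. See also Baslingker et al. (2026). The count of subsequences behind Lemma 3 goes back to Hammersley (1972). What (4) adds is a way to make that count valid for adversarial errors, with no independence.

### 5.2 Illustration on chains and grids

The table gives the worst-case amplification over local MDPs. The first column is least squares on the class that contains the Chain Walk example of Munos (2004).

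| | $p=2,\ d=1$ | $p=2,\ d\ge2$ | $p>d+1$ |
|---|---|---|---|
| Upper bound of Munos (2004) | $H^3$ | $H^{2+d}$ | not covered |
| Restart rule, $\lambda=\gamma$ | $H^3$ | $H^{(5+d)/2}$ | $H^{2+(d+1)/p}$ |
| Best oblivious rule | $H^{5/2}$ | $H^{(4+d)/2}$ | $H^{2+d/p}$ |
| Best rule | $H^2\,\mathrm{polylog}\,H$ | $H^{(3+d)/2}$ | $H^2$ |

The third row shows that the bound of Munos (2007) has the right order for oblivious sampling. Least squares on a chain is exactly the critical case. There the extra factor lies between $(\log H)^{1/4}$ and $(\log H)^{3/2}$.

## 6 The algorithm on local MDPs

For a local MDP, (3) holds when $K_m(x,y)$ is the indicator that the positions of $x$ and $y$ are within sup-distance $m$. Choose $\alpha$ strictly between $1$ and $(d+1)/p$, or $\alpha=1$ if these coincide. With $B=\infty$, stage $n$ is as follows.

1. Start from the weights $\mu$.
2. For each lag $1\le m\le n$ and each state $y$, add to every state within distance $m$ of $y$ the weight
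$$\varphi(m)^{-p}\,(\mu Z_{n-m})\,\rho_{n-m}(y)\,|\varepsilon_{n-m}(y)/\varepsilon|^p .$$
3. Record the total weight, which is $\mu Z_n$, and normalize to obtain $\rho_n$.
4. Call the learner on $\mathcal TV_n$ under $\rho_n$.

The rule needs only the positions and the past residuals. Like (1), it is stated for exact weighted norms. We do not analyze the effect of estimating the residuals from a finite sample.

## 7 Conclusion

For local MDPs and regular profiles, the usual $L_p$ bounds for AVI have the right order for the best distributions fixed in advance and for the restart rule. Reweighting by past errors replaces $h(H)$ by $\max_{m\le H}h(m)/m^{p-1}$, up to logarithms in general and up to constants for local MDPs with $p\neq d+1$. No sampling rule improves on this.

The exact power of the logarithm at $p=d+1$ remains open. Our lower bounds concern one call per iteration to a learner known only through (1). A particular learner, or a combination of several calls, may do better.

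## A Appendix: proof of the results

By scaling rewards and values, we take $\varepsilon=1$.

**Proof of Lemma 1.** Let $\mathcal Mw=\max_\pi P^\pi w$, componentwise. This operator is monotone, subadditive and positively homogeneous. With $e_k=|V^*-V_k|$ we have

$$e_{k+1}\le\gamma\mathcal Me_k+|\varepsilon_k|.$$

Hence $e_n\le E_n+\gamma^n\|e_0\|_\infty$, where $E_0=0$ and $E_{k+1}=\gamma\mathcal ME_k+|\varepsilon_k|$.

Let $\pi^*$ be optimal. Since $\pi_n$ is greedy,

$$V^*-V^{\pi_n}\le\gamma(P^{\pi^*}-P^{\pi_n})(V^*-V_n)+\gamma P^{\pi_n}(V^*-V^{\pi_n}).$$

Iterating gives $V^*-V^{\pi_n}\le2\sum_{s\ge1}\gamma^s\mathcal M^se_n$. Finally, finite-horizon dynamic programming gives $\gamma^s\mathcal M^sE_n=F^\gamma_{n+s-1}[u]$. $\square$

**Proof of (2).** For $w\ge0$ we have $\mathcal M^tw=Qw$, where $Q$ is a product of $t$ policy matrices. By Jensen's inequality and Hypothesis 1,

$$\|\mathcal M^tw\|_{p,\mu}^p\le\mu Qw^p\le h(t)\|w\|^p_{p,\mu}.$$

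If $u_k=0$ for $k\ge n$, only times $t\ge s$ contribute to $F^\gamma_{n+s-1}[u]$. Therefore

$$\sum_{s\ge1}\|F^\gamma_{n+s-1}[u]\|_{p,\mu}\le\sum_{s\ge1}\sum_{t\ge s}\gamma^th(t)^{1/p}\sup_k\|u_k\|_{p,\mu}=U\sup_k\|u_k\|_{p,\mu}. \tag{9}$$

Now apply Lemma 1, using $\|\varepsilon_k\|_{p,\mu}\le(1-\lambda)^{-1/p}$. $\square$

**Proof of Lemma 2.** Condition (1) reads

$$\mu\big(|\varepsilon_k|^p\min\{Z_k,B\}\big)\le\mu\big(\min\{Z_k,B\}\big). \tag{10}$$

In particular $\mu(f_kZ_k)\le\mu Z_k$. If $\mu Z_k\le2$ for all $k<n$, then (3) gives

$$\mu Z_n\le1+\sum_{m=1}^n\frac{h(m)}{\varphi(m)^p}\,\mu(f_{n-m}Z_{n-m})\le2 .$$

Since $Z_n\ge1$, the normalizing constant of $\rho_n$ lies in $[1,2]$. This gives the bounds on $\rho_n$. For the last claim, keep only the states with $Z_k>B$ on the left of (10). $\square$

**Proof of Lemma 3.** The run is fixed, so the $f_k$ are fixed functions. Fix $x_0=x$ and a sequence of policies. Put $a_t=f_{n-t}(x_t)^{1/p}$ for $1\le t\le n$, and $a_t=0$ for $t>n$. Define the random variable

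$$Y=1+\sum_{k\ge1}\ \sum_{0=t_0<t_1<\dots<t_k\le n}\ \prod_{i=1}^k\Big(\frac{a_{t_i}}{\varphi(t_i-t_{i-1})}\Big)^p .$$

Expanding the recursion (4), with $y_0=x$, gives

$$Z_n(x)=1+\sum_{k\ge1}\ \sum_{0=t_0<\dots<t_k\le n}\ \sum_{y_1,\dots,y_k}\ \prod_{i=1}^k\frac{K_{t_i-t_{i-1}}(y_{i-1},y_i)\,f_{n-t_i}(y_i)}{\varphi(t_i-t_{i-1})^p}.$$

By the Markov property and (3), the probability that $x_{t_i}=y_i$ for all $i$ is at most $\prod_iK_{t_i-t_{i-1}}(y_{i-1},y_i)$. Thus $\mathbb EY\le Z_n(x)$.

Now fix a trajectory and integers $1\le k\le T$. Let $a$ be the $k$-th largest of $a_1,\dots,a_T$. If $a>0$, the indices $t_1<\dots<t_k$ of the $k$ largest values give one term of $Y$. Their gaps sum to at most $T$, so the arithmetic-geometric mean inequality yields

$$a^k\le Y^{1/p}\prod_{i=1}^k\varphi(t_i-t_{i-1})\le Y^{1/p}\gamma^{-T/4}\,b^k(T/k)^{\alpha k}.$$

Since $Y^{1/p}\gamma^{-T/4}\ge1$, we get $a\le Y^{1/p}\gamma^{-T/4}b\,(T/k)^\alpha$. Summing over $k$,

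$$\sum_{t\le T}a_t\le C_\alpha\,b\,Y^{1/p}\gamma^{-T/4}\sigma_\alpha(T).$$

Using $1-\sqrt\gamma\le1/H$ and $\gamma\le e^{-1/H}$, we obtain

$$\sum_t\gamma^{t/2}a_t=(1-\sqrt\gamma)\sum_{T\ge1}\gamma^{T/2}\sum_{t\le T}a_t\le\frac{C_\alpha bY^{1/p}}H\sum_{T\ge1}e^{-T/(4H)}\sigma_\alpha(T).$$

The last sum is at most $C_\alpha H\sigma_\alpha(H)$. Take expectations, use $\mathbb EY^{1/p}\le Z_n(x)^{1/p}$, and maximize over the policies. $\square$

**Proof of Theorem 1.** Fix $n$ and replace $\varepsilon_k$ by $0$ for all $k\ge n$. This gives another run satisfying (1), with the same $V_n$. Lemmas 2 and 3 apply to it at every stage.

Write $|\varepsilon_k|=f_k^{1/p}+u_k'$, where $u'_k=|\varepsilon_k|\mathbf 1\{Z_k>B\}$. Since $F$ is subadditive, the two parts can be treated separately in Lemma 1.

By (9) and Lemma 2, the part $u'$ contributes at most $2U(2/B)^{1/p}\le4UB^{-1/p}$.

In $F^\gamma_{n+s-1}[f^{1/p}]$ only times $t\ge s$ contribute, and for these $\gamma^t\le\gamma^{s/2}\gamma^{t/2}$. Lemmas 2 and 3 give

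$$\|F^\gamma_{n+s-1}[f^{1/p}]\|_{p,\mu}\le\gamma^{s/2}\,C_\alpha\,b\,\sigma_\alpha(H)\,2^{1/p}.$$

We conclude with $\sum_{s\ge1}\gamma^{s/2}\le2H$. $\square$

**Proof of Lemma 4.** *The MDP.* Given $\Lambda_0$, let $g=2^{-8}\Lambda_0$ and $\theta=g/(2H)$. The states are triples $(i,z,\ell)$, with a copy $i\in\{1,\dots,R\}$, a vertex $z\in\Gamma$, and a layer $\ell\in\{0,1,\mathrm{wait},\mathrm{end}\}$. The moves are the following.

- From any state, go to $(i,z,\mathrm{end})$ with reward $0$.
- From layer $\ell\in\{0,1\}$, go to $(i,z',1-\ell)$ along any edge $z\to z'$, with reward $-\theta$.
- From layer wait, go to $(i,z,0)$ with reward $-\theta$, or stay in place with reward $-g$.

The costly loop is the device of Scherrer and Lesner (2012). Xi and Xie (2026) also use an oscillation of period two to make a costly choice greedy.

Clearly $V^*=0$. A state can be reached in $m$ steps from at most $4v(m)$ states, which gives the profile. If $\Gamma$ is a cube, we place the copies on disjoint cubes of $\mathbb Z^d$.

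*The run.* Start from $V_0=0$. At stage $n$, the learner adds a nonnegative function to $\mathcal TV_n$ on the layer $\ell\equiv n+1\pmod2$, and makes no other error. By induction, $V_n$ vanishes on the layer end and on the layer $\ell\equiv n+1$. In a given copy, its values $W_n\ge0$ on the layer $\ell\equiv n$ satisfy

$$W_{n+1}(z)=\max\Big\{0,\ \gamma\max_{z\to z'}W_n(z')-\theta\Big\}+(\text{amount added at }z). \tag{11}$$

Cut time into rounds of $2\bar H+2$ stages, and consider a round that begins at the even stage $n_0$. A copy *receives* the field $\xi$ if $\xi_s$ is added to it at stage $n_0+s$ for every $s<\bar H$. Nothing is added during the rest of the round.

Suppose copy $i$ receives a field with $\Lambda(\xi)\ge\Lambda_0$. Apply (11) along a maximizing path, and then for $\bar H$ more stages, using the loops and the bound on the diameter. For every $z$ this gives

$$W_{n_0+2\bar H}(z)\ge\gamma^{2\bar H-1}\Lambda_0-\theta H.$$

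These are values on layer 0. So at the odd stage $n=n_0+2\bar H+1$,

$$V_n(i,z,\mathrm{wait})\ge\gamma^{2\bar H}\Lambda_0-\theta H,\qquad V_n(i,z,0)=0 .$$

Since $\gamma^H\ge1/4$ and $\gamma\ge1/2$, we have $\gamma^{2\bar H+1}\ge2^{-7}$. The backed-up value of staying at $(i,z,\mathrm{wait})$ is therefore at least $-g+2g-g/2>0$. The two other moves have values $0$ and $-\theta$. Hence $\pi_n$ stays forever, and loses $gH$, at every wait state of this copy.

If this happens in at least $R/16$ copies in every round, the amplification is at least $gH/64=c_0H\Lambda_0$. It remains to deliver such fields while respecting (1).

*Statements 1 and 2.* Let $a$ be an upper bound on all values of $\xi_s(z)^p$. Choose $\eta>0$ with $4\bar Ha^2\eta\le1/32$, and then $R\ge32\bar H/\eta$.

Fix the history before a round, and draw independent copies $\xi^1,\dots,\xi^R$ of the field. At stage $n=n_0+s$, call copy $i$ *light* if its total $\rho_n$-mass $r_i$ is at most $\eta$. With $\ell\equiv n+1$, put

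$$S=\sum_{i\text{ light}}\ \sum_z\rho_n(i,z,\ell)\,\xi^i_s(z)^p .$$

If $S\le1$, the learner adds $\xi_s^i$ in each light copy $i$ and nothing elsewhere. Otherwise it adds nothing. In both cases (1) holds.

The distribution $\rho_n$ is independent of $(\xi_s^i)_{i\le R}$. In statement 1 this is because it is deterministic. In statement 2 it depends only on the earlier $\xi^i_{s'}$. Given $\rho_n$, the variable $S$ is thus a sum of independent terms lying in $[0,ar_i]$. Its mean is at most $1/2$, and its variance is at most $a^2\sum_{i\text{ light}}r_i^2\le a^2\eta$.

By Chebyshev's inequality, the probability that $S>1$ at some stage of the round is at most $4\bar Ha^2\eta\le1/32$. Also, at most $\bar H/\eta\le R/32$ copies fail to be light at some stage. So the expected fraction of copies that receive their field and have $\Lambda(\xi^i)\ge\Lambda_0$ is at least

$$1/8-1/32-1/32=1/16.$$

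Fix an outcome for which this fraction is at least $1/16$, and go on to the next round.

*Statement 3.* Take $R=1$. Let every $\xi_s$ equal $(|\Gamma|/B)^{1/p}$ at one fixed vertex and $0$ elsewhere. Each state has weight at most $B/(4|\Gamma|)$, so (1) holds. We may take $\Lambda_0=\bar H(|\Gamma|/B)^{1/p}$.

*Statement 4.* The policy $\pi_n$ never enters the layer $\ell\equiv n+1$, because such a move has value $-\theta$ and going to end has value $0$. Since $\rho_n=(1-\lambda)\mu+\lambda\rho_nP^{\pi_n}$, we have $\rho_n=(1-\lambda)\mu$ on that layer. Argue as for statement 3, with $1-\lambda$ in place of $B$. $\square$

**Proof of Lemma 5.** Let $u(m)=h(m)/(2^{D+4}m)\ge1$, $k=\lceil t/2\rceil$ and $w=\lfloor\log_2u(k)\rfloor$. A vertex consists of a phase $j\in\{0,\dots,k-1\}$ and a word of $w$ bits, numbered from 1. Apart from the loops, an edge takes phase $j$ to $j+1\bmod k$ and rewrites freely the bits whose numbers lie in $(jw/k,(j+1)w/k]$.

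Any word can be written in $k$ steps, and any phase reached in at most $k-1$ more. So the diameter is at most $2k-1\le t$. Also

$$|\Gamma_t|=k2^w\ge ku(k)/2\ge2^{-2D-5}h(t).$$

For $m>k$ we have $v(m)\le ku(k)\le h(m)/4$.

For $m\le k$, put $r=m/k$. A vertex that reaches a given one within $m$ steps has one of at most $m+1$ phases. Its word can differ only within a fixed set of at most $rw+1$ bits. Hence $v(m)\le4m\,u(k)^r$. By regularity and $r^r\ge1/2$,

$$u(m)\ge u(m)^r\ge\big(r^Du(k)\big)^r\ge2^{-D}u(k)^r .$$

Thus $v(m)\le2^{D+2}m\,u(m)=h(m)/4$. $\square$

**Proof of Theorem 2.** *Upper bounds.* We have $h(m)\le h(H)\max\{1,m/H\}^D$. This gives $U\le CH^2h(H)^{1/p}$. So (2), applied to $\rho_n=\mu$ and to the restart rule, yields the upper bounds in (5).

The same inequality shows that the terms $m>H$ contribute at most $Ch(H)H^{1-\alpha p}$ to $b^p$. We now apply Theorem 1.

- In general, take $\alpha=1$. Since $h(m)m^{-p}\le G/m$ for $m\le H$, we get $b^p\le CG\log(eH)$. This gives the upper bound in (6).
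- If $h(m)/m^q$ is nondecreasing and $q>p-1$, take $1<\alpha<(q+1)/p$. Using $h(m)\le h(H)(m/H)^q$ for $m\le H$, we get $b^p\le Ch(H)H^{1-\alpha p}$. Hence $bH^{1+\alpha}\le CH^2G^{1/p}$.
- If $h(m)/m^q$ is nonincreasing and $q<p-1$, take $(q+1)/p<\alpha<1$. Then $b^p\le Ch(1)\le CG$, and $\sigma_\alpha(H)=H$.

*Lower bounds involving $h(H)$.* Use $\Gamma=\Gamma_{\bar H}$. Statements 3 and 4 of Lemma 4 give the term $h(H)/B$ in (6) and the bound for the restart rule.

For oblivious rules, draw one vertex uniformly. Let every $\xi_s$ equal $(|\Gamma|/2)^{1/p}$ there and $0$ elsewhere. This field achieves $\bar H(|\Gamma|/2)^{1/p}$, and statement 1 applies.

*Lower bound involving $G$.* Let $m$ attain the maximum in $G$, and let $t=\max\{1,\lfloor m/2\rfloor\}$. Then $m/4\le t\le m$ and $2t\le\bar H$.

On $\Gamma=\Gamma_t$, let the $\xi_s(z)$ be independent, equal to $(t|\Gamma|/2)^{1/p}$ with probability $1/(t|\Gamma|)$ and to $0$ otherwise. There are $\lfloor\bar H/(2t)\rfloor\ge\bar H/(4t)$ disjoint blocks of $2t$ consecutive times. The first half of each block contains a nonzero value with probability at least $1-1/e>1/2$, independently across blocks. So with probability at least $1/2$, this occurs in at least half of the blocks.

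Choose one such value in each of these blocks. They are more than $t$ steps apart, so one path collects them all. The field therefore achieves

$$\Lambda_0=\frac{\bar H}{8t}\Big(\frac{t|\Gamma|}2\Big)^{1/p}\ge cH\Big(\frac{h(t)}{t^{p-1}}\Big)^{1/p}\ge c'HG^{1/p},$$

and statement 2 applies. Since $\mathcal R^{\rm ad}_B$ is a supremum over MDPs, it is at least the larger of the two lower bounds. This proves (6). $\square$

**Proof of Theorem 3.** The upper bounds above did not use the condition on $h(1)$. Apply them with $h(m)=3^d\kappa m^d$ and $q=d$. For the lower bounds, repeat the arguments above with the cube of side $t$ in place of $\Gamma_t$. This proves everything except the lower bound in (8).

Let $p=d+1$. We may assume that $H$ is large, since the bound $cH^2$ is already proved. We build an independent field on the cube of side $\bar H$ and apply statement 2 of Lemma 4.

*The field.* Let $J$ be the largest integer with $T\stackrel{\rm def}{=}3\cdot100^{2J}<\bar H$. Then $T\asymp H$ and $J\asymp\log H$. For $1\le j\le J$ put

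$$\delta=\frac1{4\sqrt{dJ}},\qquad\ell_j=100^{2J-j},\qquad q_j=\delta^{-d}\ell_j^{-p},\qquad a_j=(2Jq_j)^{-1/p}.$$

For large $H$ we have $\delta\ell_j\ge1$, so $q_j\le1$. Give each point $(s,z)$ the mark $j$ with probability $q_j$, independently over points and marks. Let $\xi_s(z)$ be the largest $a_j$ among its marks, or $0$ if it has none. Then $\mathbb E\,\xi_s(z)^p\le\sum_jq_ja_j^p=1/2$.

*The path.* We construct piecewise affine curves $\psi_j:[0,T]\to\mathbb R^d$, selecting marked points as we go. The curve $\psi_0$ rests at the centre of the cube. At level $j$, cut $[0,T]$ into $100^j$ blocks of length $3\ell_j$. Call a block *free* if both of the following hold:

- its interior contains no time selected at an earlier level, so that $\psi_{j-1}$ is affine on it;
- the Euclidean speed of $\psi_{j-1}$ on it is at most $1/2$.

In a free block, consider the integer points $(s,z)$ with $s$ in the middle third and $\|z-\psi_{j-1}(s)\|_\infty\le\delta\ell_j$. There are at least $\ell_j(\delta\ell_j)^d=1/q_j$ of them. They are determined by the marks of earlier levels. So, given those marks, one of them has mark $j$ with probability at least $1-1/e$.

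If so, select one such point $(s,z)$. Add to $\psi_{j-1}$ the tent function that is supported on the block and has apex $z-\psi_{j-1}(s)$ at time $s$. Doing this in all free blocks defines $\psi_j$. All the points considered lie in the cube, since $\sum_j\delta\ell_j\le\bar H/2$.

Each tent has speed at most $\sqrt d\,\delta\le1/4$, so all the curves have speed at most $3/4$. The selected times are distinct, and later tents vanish at them. Hence $z_s=\lfloor\psi_J(s)\rfloor$, kept constant after time $T$, is a path in the cube through all the selected points.

*Its weight.* The derivative of a tent has integral zero on its block, where $\psi_{j-1}'$ is constant. Therefore

$$\int_0^T|\psi_j'|^2\le\int_0^T|\psi_{j-1}'|^2+d\delta^2T,$$

and all these integrals are at most $Jd\delta^2T=T/16$.

At most a fraction $1/99$ of the blocks of level $j$ fail the first condition for being free. By the integral bound, at most a further fraction $1/4$ fail the second. So at least half of the blocks are free.

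Let $S$ be the sum of the heights $a_j$ of the selected points. We have shown that $\Lambda(\xi)\ge S$, that $S\le S_{\max}$ and that $\mathbb ES\ge S_{\max}/4$, where

$$S_{\max}=\sum_{j=1}^J100^ja_j=\frac{JT}3\,(2J)^{-1/p}\delta^{d/p}\asymp HJ^{d/(2d+2)}.$$

It follows that $\Pr\{S\ge S_{\max}/8\}\ge1/8$. The field achieves $S_{\max}/8$, which gives (8). $\square$

## References

Baslingker, J., Spivak, D., & Virág, B. (2026). The shape function of last passage percolation up to constants. *arXiv:2611.24319*.

Cox, J. T., Gandolfi, A., Griffin, P. S., & Kesten, H. (1993). Greedy lattice animals I: Upper bounds. *Annals of Applied Probability, 3*.

Farahmand, A.-m., Munos, R., & Szepesvári, C. (2010). Error propagation for approximate policy and value iteration. *Advances in Neural Information Processing Systems*.

Ganguly, S., Ginsburg, V., & Nam, K. (2024). Last passage percolation in hierarchical environments. *arXiv:2411.08018*.

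Hambly, B., & Martin, J. B. (2007). Heavy tails in last-passage percolation. *Probability Theory and Related Fields, 137*.

Hammersley, J. M. (1972). A few seedlings of research. *Sixth Berkeley Symposium on Mathematical Statistics and Probability*.

Kumar, A., Gupta, A., & Levine, S. (2020). DisCor: Corrective feedback in reinforcement learning via distribution correction. *arXiv:2003.07305*.

Liu, X.-H., et al. (2021). Regret minimization experience replay in off-policy reinforcement learning. *arXiv:2105.07253*.

Martin, J. B. (2002). Linear growth for greedy lattice animals. *Stochastic Processes and their Applications, 98*.

Moore, A. W., & Atkeson, C. G. (1993). Prioritized sweeping: Reinforcement learning with less data and less time. *Machine Learning, 13*.

Munos, R. (2004). *Error bounds for approximate value iteration* (R.I. 527). CMAP, Ecole Polytechnique.

Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization, 46*.

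Schaul, T., Quan, J., Antonoglou, I., & Silver, D. (2016). Prioritized experience replay. *International Conference on Learning Representations*.

Scherrer, B., & Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *Advances in Neural Information Processing Systems*.

Xi, S., & Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. *arXiv:2612.22753*.

Xie, T., & Jiang, N. (2020). Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *arXiv:2003.03924*.
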